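\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,amsfonts}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{alg}[dfn]{Algorithm}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{rem}[dfn]{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\title{A Sharp Logarithmic Step-Size Condition for Tseng's Splitting Algorithm in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Tseng's splitting algorithm finds a zero of the sum of a maximal monotone operator and an $L$-Lipschitz continuous monotone operator. Its usual convergence theorems keep the step-sizes $\lambda_n$ away from $0$ and from $1/L$. In this paper, we determine all monotone (nondecreasing or nonincreasing) step-size sequences for which the iterates converge weakly to a solution of every solvable problem in a given infinite-dimensional Hilbert space. They are exactly those with $\sum\lambda_n^2=\infty$ and $\liminf (1-\lambda_nL)\log n>0$. The logarithm is an infinite-dimensional effect: in finite dimension at least two, the exact condition for step-sizes in $(0,1/L]$ is $\sum\lambda_n^2(1-\lambda_nL)=\infty$. As applications, we show that a step-size rule suggested by Shehu can fail in every infinite-dimensional Hilbert space, and we find the sharp condition on nondecreasing error tolerances in the hybrid proximal extragradient method, with step-sizes between two positive constants, in such spaces.
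\end{abstract}

\section{Introduction}
Let $E$ be a real Hilbert space, $B:E\to 2^E$ a maximal monotone operator and $A:E\to E$ a monotone, $L$-Lipschitz continuous operator. We study the problem of finding $x\in E$ with
\begin{equation}\label{prob}
0\in (A+B)x.
\end{equation}
The forward-backward method of Lions and Mercier \cite{LM} and Passty \cite{Passty} need not converge under these hypotheses. Tseng \cite{Tseng} added a second forward step. The resulting method converges weakly whenever \eqref{prob} is solvable and
\begin{equation}\label{classical}
0<a\leq\lambda_n\leq b<1/L;
\end{equation}
see also \cite{BC,Combettes}. Solodov and Svaiter \cite{SS} interpreted it as a proximal method with relative error $\lambda_nL$. A rotation of the plane shows that the constant step-size $1/L$ fails (this example is discussed in \cite{MT}). The corresponding sharp constant for the forward-reflected-backward method was recently found in \cite{Shehu26}.

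Shehu \cite{Shehu} extended Tseng's theorem to a class of Banach spaces and listed other choices of step-sizes as a subject for further work. His example of a step-size rule reads, in a Hilbert space,
\begin{equation}\label{example}
\lambda_n=a+\frac{n}{n+1}\Big(\frac1L-a\Big),\qquad 0<a<\frac1L.
\end{equation}
This sequence tends to $1/L$, so it is covered neither by \eqref{classical} nor by the theorems of \cite{Shehu}. It leads to the question of which step-sizes the method actually needs.

For related methods the answer is the divergence of a series. The condition is $\sum\lambda_n^2=\infty$ for the proximal point algorithm (Br\'ezis and Lions \cite{BL}) and $\sum\alpha_n(1-\alpha_n)=\infty$ for the Mann iteration \cite{Reich}; see \cite{Santamaria} for a recent result of this type on Douglas--Rachford splitting. The natural analogue for Tseng's method is $\sum\lambda_n^2(1-\lambda_nL)=\infty$. This condition holds for \eqref{example}, and it is easily seen to be the right one in finite dimension.

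In this paper, we show that the answer in infinite dimension is different. A monotone sequence of step-sizes gives weak convergence to a solution for all solvable problems if and only if
\begin{equation}\label{crit}
\sum_{n=1}^\infty\lambda_n^2=\infty\qquad\text{and}\qquad\liminf_{n\to\infty}\,(1-\lambda_nL)\log n>0.
\end{equation}
Thus the step-sizes may tend to $1/L$, but only logarithmically slowly. We know of no earlier result in either direction at this scale.

The logarithm counts time scales. For sufficiency we show that an orbit which has been nearly at rest can regain a large residual only by passing through all intermediate dyadic time scales, and that each scale contributes a fixed amount to the sum of the squared residuals. For necessity we build operators whose orbit makes this passage infinitely often, with little loss of norm. We conclude with applications to \eqref{example} and to the method of Solodov and Svaiter.

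\section{Preliminaries}
We collect the known results that we use. The first two lemmas are standard; see \cite{BC}.

\begin{lem}\label{sum}
If $B$ is maximal monotone and $A:E\to E$ is monotone and Lipschitz continuous, then $A+B$ is maximal monotone. Every monotone subset of $E\times E$ lies in the graph of a maximal monotone operator.
\end{lem}

For a maximal monotone operator $M$, define the residual
$$\varrho(x):=\|x-(I+M)^{-1}x\|.$$

\begin{lem}\label{res}
Let $M$ be maximal monotone with $M^{-1}(0)\neq\emptyset$.
\begin{itemize}
\item[(i)] If $g\in Mp$, then $\varrho(x)\leq\|x-p\|+2\|g\|$ for all $x\in E$.
\item[(ii)] Suppose that $\{\|x_n-z\|\}$ is nonincreasing for each $z\in M^{-1}(0)$. If $\varrho(x_n)\to0$, then $\{x_n\}$ converges weakly to a zero of $M$. If $\dim E<\infty$, it suffices that $\liminf\varrho(x_n)=0$.
\end{itemize}
\end{lem}

\begin{proof}
The map $I-(I+M)^{-1}$ is nonexpansive and sends $p+g$ to $g$, which gives (i). By the demiclosedness principle, the weak limit of a subsequence along which $\varrho\to0$ is a zero of $M$. Now (ii) follows from Opial's lemma, and in finite dimension from the monotonicity of the distances.
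\end{proof}

A map $F$ is \emph{firmly nonexpansive} if $\ip{Fx-Fy}{x-y}\geq\|Fx-Fy\|^2$. The next lemma is the Kirszbraun--Valentine theorem \cite{Valentine} applied to $2F-I$.

\begin{lem}\label{kirs}
A firmly nonexpansive map from a subset of $E$ into $E$ has a firmly nonexpansive extension to $E$.
\end{lem}

\begin{lem}[Hardy--Littlewood; see \cite{Stein}]\label{HL}
For $r\in L^2(\R)$ put $r^*(t):=\sup_{K>0}K^{-1}\int_{t-K}^t|r|$. Then $\int_\R (r^*)^2\leq C\int_\R r^2$, where $C$ is an absolute constant.
\end{lem}

\section{Approximation Method}
We first state the conditions on the problem, and then the method.

\begin{asm}\label{Ass}
\begin{itemize}
\item[(a)] $E$ is a real Hilbert space and $L>0$.
\item[(b)] $B:E\to2^E$ is maximal monotone, and $A:E\to E$ is monotone and $L$-Lipschitz continuous.
\item[(c)] Problem \eqref{prob} has a solution.
\end{itemize}
\end{asm}

\begin{alg}[Tseng \cite{Tseng}]\label{Alg}$\left.{}\right.$\newline
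\textbf{Step 0}: Choose $x_1\in E$ and step-sizes $\lambda_n>0$. Put $n:=1$.\newline
\textbf{Step 1}: Compute $y_n:=(I+\lambda_nB)^{-1}(x_n-\lambda_nAx_n)$.\newline
\textbf{Step 2}: Compute $x_{n+1}:=y_n-\lambda_n(Ay_n-Ax_n)$.\newline
\textbf{Step 3}: Increase $n$ by one and return to \textbf{Step 1}.
\end{alg}

\begin{dfn}
Given $E$ and $L$, a sequence $\{\lambda_n\}$ is \emph{admissible} if, for all $A,B$ satisfying Assumption \ref{Ass} and all $x_1\in E$, the sequence $\{x_n\}$ of Algorithm \ref{Alg} converges weakly to a solution of \eqref{prob}.
\end{dfn}

Our main result is the following.

\begin{thm}\label{main}
Let $E$ be an infinite-dimensional real Hilbert space. A monotone sequence of positive step-sizes is admissible if and only if it satisfies \eqref{crit}.
\end{thm}

Replacing $A,B,\lambda_n$ by $A/L,B/L,\lambda_nL$ does not change the iterates. We therefore take $L=1$ throughout this section.

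\subsection{Convergence Analysis}
Put $M:=A+B$ and $m_n:=(x_n-x_{n+1})/\lambda_n$. Then Algorithm \ref{Alg} satisfies
\begin{equation}\label{hpe}
m_n\in My_n,\qquad x_{n+1}=x_n-\lambda_nm_n,\qquad\|x_{n+1}-y_n\|\leq\alpha_n\|x_n-y_n\|
\end{equation}
with $\alpha_n=\lambda_n$. This observation and the basic estimate below go back to \cite{SS,Tseng}. We write $r_n:=\|x_n-y_n\|$.

\begin{lem}\label{fejer}
Let $M$ be maximal monotone with a zero, and let \eqref{hpe} hold with $0\leq\alpha_n\leq1$. Then $\|m_n\|\leq2r_n/\lambda_n$, and whenever $g\in Mp$,
\begin{equation}\label{F}
\|x_{n+1}-p\|^2\leq\|x_n-p\|^2-(1-\alpha_n^2)r_n^2-2\lambda_n\ip{g}{y_n-p}.
\end{equation}
In particular, the distance from $x_n$ to each zero of $M$ is nonincreasing, and $\sum(1-\alpha_n)r_n^2<\infty$.
\end{lem}

\begin{proof}
The first claim is the triangle inequality. For \eqref{F}, use monotonicity in
$$\|x_n-p\|^2-\|x_{n+1}-p\|^2=r_n^2-\|x_{n+1}-y_n\|^2+2\lambda_n\ip{m_n}{y_n-p}.$$
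The last claims follow by taking $g=0$.
\end{proof}

When $\alpha_n\to1$, the summability in Lemma \ref{fejer} no longer implies $r_n\to0$. We therefore also use monotonicity between different iterates. Comparing an orbit with its time shifts is a classical device for contraction semigroups; here we apply it on many scales at once.

\begin{thm}\label{logthm}
Let $M$ be maximal monotone with a zero. Let \eqref{hpe} hold with $0<a\leq\lambda_n\leq1$, $0\leq\alpha_n\leq1$ and $\liminf(1-\alpha_n)\log n>0$. Then $\{x_n\}$ converges weakly to a zero of $M$.
\end{thm}

\begin{proof}
By Lemma \ref{fejer}, $\sum_{n\geq2}r_n^2/\log n<\infty$. Kronecker's lemma gives
$$S_N:=\sum_{n\leq N}r_n^2=o(\log N).$$
Fix $\varepsilon>0$. By Lemma \ref{res}, it suffices to show that $\varrho(x_N)\leq21\varepsilon$ for large $N$.

Put $T_1:=0$ and $T_{n+1}:=T_n+\lambda_n$. Let $x(t)$ be the piecewise affine curve with $x(T_n)=x_n$, and let $D<\infty$ be its diameter. On $[T_n,T_{n+1})$ put $y(t):=y_n$, $m(t):=m_n$, $r(t):=r_n$ and $w(t):=x(t)-y_n$. Put $r:=0$ on $(-\infty,0)$. Then
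$$x'=-m,\qquad\|w\|\leq r,\qquad\|m\|\leq2r/a.$$
Write $T:=T_N$, so that $a(N-1)\leq T\leq N$. Lemma \ref{HL}, applied to the restriction of $r$ to $[0,T]$, gives $\int_0^T(r^*)^2\leq CS_N$.

For $1<K\leq t$ let $I:=[t-K,t]$, and denote averages over $I$ by a bar. Consider the variance
$$V_K(t):=\frac1K\int_I\|x-\bar x\|^2=\frac1{2K^2}\int_I\int_I\|x(s)-x(s')\|^2\,ds\,ds'.$$
Since $\ip{m(s)-m(s')}{y(s)-y(s')}\geq0$, we have
\begin{align*}
V_K'(t)&=-\frac1{K^2}\int_I\int_I\ip{m(s)-m(s')}{x(s)-x(s')}\,ds\,ds'\\
&\leq-\frac1{K^2}\int_I\int_I\ip{m(s)-m(s')}{w(s)-w(s')}\,ds\,ds'\\
&=-\frac2K\int_I\ip mw+2\ip{\bar m}{\bar w}.
\end{align*}
On each interval $(T_n,T_{n+1})$ we have $-2\ip mw=(\|w\|^2)'$. Its integral over the whole interval is $\|x_{n+1}-y_n\|^2-r_n^2\leq0$, and its integral over a subinterval is at most $r_n^2$. Also $\|\bar m\|\leq D/K$ and $\|\bar w\|\leq r^*(t)$. Hence
\begin{equation}\label{V1}
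V_K'(t)\leq\frac{r(t)^2+r(t-K)^2+2Dr^*(t)}K.
\end{equation}
Moreover,
\begin{equation}\label{V2}
\sqrt{V_K(t)}\leq\int_I\|m\|\leq\frac{2K}a\,r^*(t).
\end{equation}

Let $\mathcal K$ be the set of powers of $2$ in $[T^{1/4},T^{1/3}]$. For $T/2\leq t\leq T$ put
$$\Phi(t):=\sum_{K\in\mathcal K}\max\{V_K(t)-\varepsilon^2,0\}.$$
If $V_K(t)\geq\varepsilon^2$, then $1/K\leq2r^*(t)/(a\varepsilon)$ by \eqref{V2}. The sum of $1/K$ over these $K\in\mathcal K$ is thus at most $4r^*(t)/(a\varepsilon)$. By \eqref{V1}, almost everywhere,
\begin{equation}\label{V3}
\Phi'(t)\leq\frac{8D}{a\varepsilon}\,r^*(t)^2+\sum_{K\in\mathcal K}\frac{r(t)^2+r(t-K)^2}K.
\end{equation}
There is $t_0\in[T/2,T]$ with $r^*(t_0)^2\leq2CS_N/T$. For large $N$, \eqref{V2} gives $\Phi(t_0)=0$. Integrating \eqref{V3}, we get $\Phi(T)=O(S_N)=o(\log N)$. The cardinality of $\mathcal K$ is of order $\log N$, so for large $N$ some $K\in\mathcal K$ satisfies $V_K(T)\leq2\varepsilon^2$.

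Fix this $K$ and $I=[T-K,T]$. The average of $r$ over $I$ is at most $(S_N/K)^{1/2}$, which tends to $0$. Thus, for large $N$, the averages over $I$ of $\|y-\bar x\|$ and of the step function equal to $\|x_n-\bar x\|$ on $[T_n,T_{n+1})$ are at most $2\varepsilon$. Consequently there is $i$ with $T-K\leq T_i\leq T-3K/4$ and $\|x_i-\bar x\|\leq10\varepsilon$.

Put $p:=(I+KM)^{-1}\bar x$, where $I$ in the resolvent is the identity. Put $g:=(\bar x-p)/K\in Mp$ and $R:=\|\bar x-p\|$. Summing \eqref{F} from $i$ to $N-1$ gives
$$0\leq\|x_N-p\|^2\leq(R+10\varepsilon)^2-\tfrac32R^2+4R\varepsilon=388\varepsilon^2-\tfrac12(R-24\varepsilon)^2.$$
Hence $\|x_N-p\|\leq20\varepsilon$ and $R\leq52\varepsilon$. By Lemma \ref{res}(i), $\varrho(x_N)\leq20\varepsilon+104\varepsilon/K\leq21\varepsilon$ for large $N$.
\end{proof}

Next we allow the step-sizes to approach $0$. The proof is a perturbation of the argument of Br\'ezis and Lions \cite{BL}.

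\begin{thm}\label{small}
In any real Hilbert space, $\{\lambda_n\}$ is admissible if $\sup\lambda_n<1$ and $\sum\lambda_n^2=\infty$.
\end{thm}

\begin{proof}
Lemmas \ref{res} and \ref{fejer} give $\varrho(x_n)\leq5r_n/\lambda_n$ and $\sum r_n^2<\infty$. Hence $\liminf r_n/\lambda_n=0$. Fix $\varepsilon>0$. For large $N$ let $i$ be the last index $i\leq N$ with $r_i\leq\varepsilon\lambda_i$. Then $i\to\infty$ as $N\to\infty$. If $i=N$, then $\varrho(x_N)\leq5\varepsilon$.

If $i<N$, put $p_{i+1}:=y_i$ and $g_{i+1}:=m_i$. For $n>i$ define
$$p_{n+1}:=(I+\lambda_nM)^{-1}p_n,\qquad g_{n+1}:=(p_n-p_{n+1})/\lambda_n.$$
Then $g_n\in Mp_n$, and monotonicity gives $\ip{g_n-g_{n+1}}{g_{n+1}}\geq0$. So $\|g_N\|\leq\|m_i\|\leq2\varepsilon$. With $e_n:=x_{n+1}-y_n$ we have $y_n=(I+\lambda_nM)^{-1}(x_n-e_n)$, and therefore
$$\|x_{n+1}-p_{n+1}\|\leq\|x_n-p_n\|+2\|e_n\|.$$
Here $\|e_i\|\leq\varepsilon$, and $\|e_n\|\leq\lambda_nr_n\leq r_n^2/\varepsilon$ for $i<n<N$. Thus $\varrho(x_N)\leq5\varepsilon+2\varepsilon^{-1}\sum_{n>i}r_n^2$. It follows that $\varrho(x_N)\to0$, and Lemma \ref{res} applies.
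\end{proof}

For comparison, we record the elementary finite-dimensional criterion.

\begin{thm}\label{finite}
Let $2\leq\dim E<\infty$ and $0<\lambda_n\leq1$. Then $\{\lambda_n\}$ is admissible if and only if $\sum\lambda_n^2(1-\lambda_n)=\infty$.
\end{thm}

\begin{proof}
If the series diverges, Lemma \ref{fejer} gives $\liminf r_n/\lambda_n=0$. Hence $\liminf\varrho(x_n)=0$, and Lemma \ref{res} applies. Conversely, let $B=0$, and let $A$ be the rotation through a right angle on a plane and zero on its orthogonal complement. For $x_1\neq0$ in that plane,
\begin{equation}\label{rot}
\|x_{n+1}\|^2=(1-\lambda_n^2+\lambda_n^4)\|x_n\|^2.
\end{equation}
If the series converges, $x_n$ does not tend to $0$, which is the only solution in the plane.
\end{proof}

\subsection{Divergence Analysis}
We now show that the logarithmic condition is necessary. Put $\delta_n:=1-\lambda_n$. In this subsection the iterates of Algorithm \ref{Alg} are denoted by $X_n,Y_n$, and $x_n,y_n$ denote their first components.

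\begin{thm}\label{div}
Let $E$ be an infinite-dimensional real Hilbert space. Suppose that $\{\lambda_n\}\subset(0,1]$ is nondecreasing and $\liminf\delta_n\log n=0$. Then there are $A,B$ satisfying Assumption \ref{Ass} with $L=1$, a starting point $X_1$ and a unit vector $e$ such that
$$\liminf_{n\to\infty}|\ip{X_n}e|\leq\frac1{10},\qquad\limsup_{n\to\infty}\,\ip{X_n}e\geq\frac12.$$
\end{thm}

We may assume that $E$ is separable, since $A$ and $B$ can be extended by zero on an orthogonal complement. We shall construct the orbit first and the operators afterwards. Data that are both monotone and nonexpansive need not have an extension with both properties \cite{Ryu}. The next lemma avoids this difficulty by using one quadratic inequality that implies both.

For a real Hilbert space $H$, vectors $x,\zeta,p,q\in H$ and $z,t\in\R$, put
$$Q(x,\zeta,z;p,q,t):=\ip p{x+\tfrac12\zeta-p}-\ip q{\zeta+4q}-t(z+4t).$$
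For two indices $n,k$ we write $\Delta x:=x_n-x_k$, and similarly for other sequences.

\begin{lem}\label{interp}
Let $\Lambda$ be a bounded skew-adjoint operator on $H$. Suppose that, for $n\geq1$,
\begin{align}
y_n+\lambda_n(\Lambda y_n+h_n)&=x_n+\lambda_n(\tfrac12\zeta_n-p_n),\label{d1}\\
x_{n+1}&=x_n-\lambda_n(\Lambda y_n+h_n),\label{d2}\\
\zeta_{n+1}&=\lambda_n\big(\tfrac12(x_n-y_n-p_n)+\tfrac34\zeta_n+q_n\big),\label{d3}\\
z_{n+1}&=\lambda_n(z_n+t_n).\label{d4}
\end{align}
Put $y_0:=h_0:=0$, and assume that
\begin{itemize}
\item[(C1)] $\ip{\Delta h}{\Delta y}\geq0$ for $n,k\geq0$;
\item[(C2)] $Q(x_n-y_k,\zeta_n,z_n;p_n,q_n,t_n)\geq0$ for $n\geq1$, $k\geq0$;
\item[(C3)] $Q(\Delta x,\Delta\zeta,\Delta z;\Delta p,\Delta q,\Delta t)\geq0$ for $n,k\geq1$.
\end{itemize}
Then there are $A,B$ on $E=H\times H\times\R$, satisfying Assumption \ref{Ass} with $L=1$, for which Algorithm \ref{Alg} generates $X_n=(x_n,\zeta_n,z_n)$ and $Y_n=(y_n,0,0)$.
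\end{lem}

\begin{proof}
Conditions (C2) and (C3) say that the assignments
$$(x_n+\tfrac12\zeta_n,\tfrac12\zeta_n,\tfrac12z_n)\mapsto(p_n,-2q_n,-2t_n),\qquad(y_k,0,0)\mapsto0$$
define a firmly nonexpansive map. Let $F$ be an extension given by Lemma \ref{kirs}. For $X=(x,\zeta,z)$ define $p,q,t$ by $(p,-2q,-2t)=F(x+\frac12\zeta,\frac12\zeta,\frac12z)$, and put
\begin{equation}\label{Adef}
AX:=\big(p-\tfrac12\zeta,\ \tfrac12(x-p)+\tfrac34\zeta+q,\ z+t\big).
\end{equation}
For arbitrary $x,\zeta,z,p,q,t$, let $W$ be the right side of \eqref{Adef} and put $f:=x-\frac12\zeta-p$. Expanding gives
\begin{align*}
\|X\|^2-\|W\|^2-2Q&=\tfrac34\|f\|^2-\ip fq+7\|q\|^2+7t^2\geq0,\\
\ip XW-Q&=\|p-\tfrac12\zeta\|^2+\|2q+\tfrac12\zeta\|^2+\tfrac14\|\zeta\|^2+(z+t)^2+3t^2\geq0.
\end{align*}
Apply these inequalities to the differences of the variables at two points of $E$. For such differences $Q\geq0$, because $F$ is firmly nonexpansive. Hence $A$ is monotone and $1$-Lipschitz continuous. Also $A0=0$ and $AY_n=(0,\frac12y_n,0)$.

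By \eqref{d1}, the first component of $Z_n:=(X_n-Y_n)/\lambda_n-AX_n$ is $\Lambda y_n+h_n$. By (C1), the pairs $(Y_n,Z_n)$ and $(0,0)$ form a monotone set. Let $B$ be a maximal monotone extension. Then $0$ solves \eqref{prob} and $Y_n$ is given by Step 1. Equations \eqref{d1}--\eqref{d4} give $X_{n+1}=Y_n+\lambda_n(AX_n-AY_n)$.
\end{proof}

\noindent\textbf{The construction.} The orbit consists of rounds $\ell=1,2,\dots$. In each round, a vector of norm close to $1$ starts in a very slowly rotating subspace and is passed through subspaces of doubling frequency. Part of it is moved into the coordinate $z$ and back. Finally it is deposited in the slow subspace of the next round. Passing energy through dyadic frequencies in ever shorter times is an idea familiar from cascade models in fluid dynamics; compare \cite{Tao}.

From now on $c,C>0$ and the constants in $O(\cdot)$ are absolute. The number $\gamma>0$ is a sufficiently small absolute constant, on which $c$ and $C$ do not depend. Round $\ell$ has parameters $\epsilon=\epsilon_\ell:=2^{-\ell}/100$ and $\Theta=\Theta_\ell>0$. The symbol $o(\cdot)$ refers to $\Theta\to0$ with $\gamma$ and $\ell$ fixed, uniformly in all other parameters and indices. Each $\Theta_\ell$ will be subject to finitely many smallness conditions, depending only on $\gamma$ and $\ell$.

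Choose successively integers $N=N_\ell$ such that
\begin{equation}\label{N}
N\geq1/\Theta,\qquad\delta_N\log N\leq\Theta^4,
\end{equation}
and such that $N$ is at least twice the time at which the preceding round ends. Let $J\geq1$ be the least integer with $2^{-J}\Theta\leq N^{-2}$. For $0\leq j\leq J$ put
$$\theta_j:=2^{j-J}\Theta,\qquad\sigma_j:=\delta_N+\theta_j,\qquad\eta:=\Theta^{17/6}.$$
Since $J=O(\log N)$, \eqref{N} gives
\begin{equation}\label{sumsigma}
\sum_{j=0}^J\sigma_j=O(\Theta).
\end{equation}
This is where the logarithm enters. In particular we may assume $\sigma_j\leq1/16$.

The round has \emph{blocks} $H_0,\dots,H_J$. Each is a copy of $L^2([\epsilon,1];\mathb{C})$, regarded as a real Hilbert space. The space $H$ is the Hilbert sum of all blocks of all rounds, and $x_{j,n}$ is the component of $x_n$ in $H_j$. On $H_j$, let $\Lambda$ be multiplication by $\mathrm i\theta_j\omega$, where $\omega\in[\epsilon,1]$ is the variable. Let $\Sigma$ be multiplication by $\sigma_j$, and let $\xi_j\in H_j$ be the unit vector proportional to $\sqrt{1-\omega}$. Then $\|\Lambda\|\leq\theta_j$ and $\|\Lambda^{-1}\|\leq1/(\epsilon\theta_j)$ on $H_j$, and $\|\Lambda\xi_j\|\geq c\theta_j$. The function $\Gamma(\tau):=\ip{e^{\mathrm i\tau\omega}\xi_j}{\xi_j}$ satisfies
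\begin{equation}\label{Gamma}
-3\epsilon\leq\Gamma(\tau)\leq1-c\min\{1,\tau^2\},\qquad|\Gamma(\tau)|\leq C/|\tau|.
\end{equation}
The lower bound follows from $\int_0^1(1-\omega)\cos\tau\omega\,d\omega\geq0$, and the last bound from integration by parts.

We shall specify cut-offs $\chi_{j,n}\in[0,1]$ and controls $w_n,v_n\in H$, $t_n\in\R$. They vanish unless stated otherwise. Put $\rho_{j,n}:=\gamma\theta_j\chi_{j,n}^2$ and
\begin{equation}\label{pq}
p_n:=\sum_j\rho_{j,n}x_{j,n}+w_n,\qquad q_n:=-\Sigma\zeta_n-v_n.
\end{equation}
Define also
$$\tau_{j,n}:=\sum_{2N\leq i<n}(\lambda_i-\rho_{j,i}),\qquad u_{j,n}:=e^{-\tau_{j,n}\Lambda}\xi_j.$$
Along with the controls we define \emph{ideal amplitudes} $a_{j,n}\geq0$. They start from $0$ and change only as described below. The one exception is the block $H_0$ of the first round, whose amplitude starts from $1$; accordingly we take $X_1:=(\xi_0,0,0)$ with $\xi_0$ in this block. Let $\mathcal E=\mathcal E_\ell$ be the amplitude of $H_0$ at time $2N$.

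Fix a nondecreasing $C^2$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The round starts at time $2N$ and has the following consecutive stages. In each of them $n_0$ is the first index.
\begin{enumerate}
\item \emph{Rest.} For $\lceil\theta_0^{-2}\rceil$ steps all cut-offs vanish.

\item \emph{Switching on.} Over $\lceil\theta_0^{-2}\rceil$ steps, $\chi_{0,n}=\chi_{1,n}$ rises linearly to $1$. From now on a cut-off keeps its value until it is changed.

\item \emph{Ascent.} For $j=0,\dots,J-1$ in turn, there is first a \emph{transfer} of $T:=\lceil(\gamma^2\epsilon\theta_j^2)^{-1}\rceil$ steps. With $\varphi_n:=\frac\pi2\psi((n-n_0)/T)$, put
$$w_n:=(\varphi_{n+1}-\varphi_n)\Lambda^{-1}\big(\ip{x_n}{u_{j,n}}u_{j+1,n}-\ip{x_n}{u_{j+1,n}}u_{j,n}\big),$$
and $a_{j,n}:=\mathcal E\cos\varphi_n$, $a_{j+1,n}:=\mathcal E\sin\varphi_n$. Then there is a \emph{switch} of $\lceil\theta_j^{-2}\rceil$ steps, in which $\chi_{j,n}$ falls linearly to $0$ and, if $j+2\leq J$, $\chi_{j+2,n}$ rises linearly to $1$.

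\item \emph{Excursion.} This lasts $2T$ steps, where $T:=\lceil\Theta^{-8/3}\rceil$. With
$$\varphi_n:=\tfrac\pi4\big[\psi((n-n_0)/T)-\psi((n-n_0-T)/T)\big],$$
put
$$v_n:=-(\varphi_{n+1}-\varphi_n)z_n\Lambda^{-1}u_{J,n},\qquad t_n:=(\varphi_{n+1}-\varphi_n)\ip{x_n}{u_{J,n}},$$
and $a_{J,n}:=\mathcal E\cos\varphi_n-z_{n_0}\sin\varphi_n$.

\item \emph{Switching off.} Over $\lceil\Theta^{-2}\rceil$ steps, $\chi_{J,n}$ falls linearly to $0$.

\item \emph{Descent.} Put $a_{J,n}:=\mathcal E(1-\eta)^{n-n_0}$ for all $n\geq n_0$. The round ends at the first $n_1$ with $a_{J,n_1}\leq\epsilon$. For $n_0\leq n\leq n_1$, the block $H_0$ of the next round has amplitude
$$b_n:=\big(36\epsilon^2+\mathcal E^2-a_{J,n}^2\big)^{1/2}-6\epsilon.$$
Put $s_n:=(b_{n+1}-b_n)/\lambda_n$ for $n_0\leq n<n_1$, and $s_n:=0$ for all other $n$.
\end{enumerate}
Let $\xi'$ be the vector $\xi_0$ of the next round. For every $n\geq1$, the contribution of round $\ell$ to $h_n$ is
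\begin{equation}\label{h}
\eta\,y_{J,n}-s_n\xi'.
\end{equation}
Equation \eqref{d1} is then a uniquely solvable linear equation for $y_n$, so \eqref{d1}--\eqref{d4} define the orbit. At each time only finitely many blocks are nonzero.

We have $\mathcal E_\ell-7\epsilon_\ell\leq\mathcal E_{\ell+1}\leq\mathcal E_\ell$, so that $0.9\leq\mathcal E_\ell\leq1$. Since $b_{n+1}\geq b_n$ and $a_{J,n}^2-a_{J,n+1}^2\leq2\eta a_{J,n}^2$, we also have, during the descent,
\begin{equation}\label{s}
\lambda_ns_n(b_n+6\epsilon)\leq\eta a_{J,n}^2,\qquad0\leq s_n\leq\eta/\epsilon.
\end{equation}

The next lemma shows that the orbit follows the ideal amplitudes.

\begin{lem}\label{track}
Fix a round. Let $\bar s$ be the largest $s_n$ of the preceding round, with $\bar s=0$ for the first round.
\begin{itemize}
\item[(i)] For $n\leq2N$ the components in $H_1,\dots,H_J$ vanish, and
$$\|x_{0,n}-a_{0,n}\xi_0\|\leq4/N,\qquad\|x_{0,n+1}-x_{0,n}\|+\|y_{0,n}-x_{0,n}\|=O(\bar s+\theta_0).$$
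\item[(ii)] For $n\geq2N$, in each block $H_j$ (we omit the index $j$),
\begin{align}
\zeta_n&=\Lambda x_n-2v_n+O(\sigma\theta),\label{e1}\\
y_n&=x_n-\tfrac12\Lambda x_n-p_n-v_n+O(\sigma\theta),\label{e2}\\
x_{n+1}&=e^{-(\lambda_n-\rho_n)\Lambda}\big((1-\eta_j)x_n+\Lambda(w_n+v_n)\big)+O(\sigma\theta^2),\label{e3}
\end{align}
where $\eta_J:=\eta$ and $\eta_j:=0$ for $j<J$.
\item[(iii)] For $n\geq2N$, both $x_{j,n}$ and $y_{j,n}$ equal $a_{j,n}u_{j,n}+o(1)$. During the excursion, $|z_{n_0}|\leq1/10$ and
$$z_n=z_{n_0}\cos\varphi_n+\mathcal E\sin\varphi_n+o(1).$$
\end{itemize}
\end{lem}

\begin{proof}
Write $m_n:=\Lambda y_n+h_n$. By \eqref{d1}, \eqref{d3} and \eqref{pq}, in each block,
\begin{equation}\label{zeta}
\zeta_{n+1}=\tfrac12\lambda_n^2m_n+\lambda_n\Big(\frac{3-\lambda_n}4-\sigma\Big)\zeta_n-\tfrac12\lambda_n\delta_np_n-\lambda_nv_n.
\end{equation}
The coefficient of $\zeta_n$ lies in $[0,1/2]$.

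(i) Only $H_0$ needs attention. There $p_n=v_n=0$ and $h_n=-s_n\xi_0$, with $s_n$ from the preceding round. Suppose that $\|y_i\|\leq2$ for $i<n$. Then \eqref{zeta} gives $\|\zeta_n\|\leq2\theta_0+\bar s$, and \eqref{d2} gives $\|x_n-a_{0,n}\xi_0\|\leq4N\theta_0\leq4/N$. Since $(I+\lambda_n\Lambda)^{-1}$ is nonexpansive, \eqref{d1} gives $\|y_n\|\leq2$. Thus these bounds hold by induction, and (i) follows from \eqref{d1} and \eqref{d2}.

(ii) and (iii). We argue by induction on time, assuming that $\|x_{j,n}\|\leq2$ and $|z_n|\leq2$ so far. The estimates of (iii) will reproduce these bounds at the next step.

In a transfer of length $T$, and in the excursion, the first differences of $\varphi_n$ are $O(1/T)$. Its second differences are $O(1/T^2)$, including at the ends of the stage. Also $\|u_{j,n+1}-u_{j,n}\|\leq\theta_j$ and $\delta_n\leq\Theta^4$. Hence
\begin{equation}\label{v}
\|v_n\|=o(\Theta^{3/2}),\qquad\|v_{n+1}-v_n\|+|t_n|+|z_{n+1}-z_n|=o(\Theta^{5/2})
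\end{equation}
throughout the round, and $\|w_n\|\leq C\gamma^2\theta_j$ in the $j$-th transfer. So in each block $\|p_n\|,\|v_n\|\leq\theta$, $\|v_{n+1}-v_n\|\leq\theta^2$ and $\eta_j\leq\theta^2$.

If $\|\zeta_n\|\leq8\theta$, then \eqref{d1} gives $\|y_n\|\leq3$. Thus $\|m_n\|\leq4\theta$, and \eqref{zeta} gives $\|\zeta_{n+1}\|\leq8\theta$. It follows that $y_n-x_n$ and $x_{n+1}-x_n$ are $O(\theta)$, and that $m_n=\Lambda x_n+O(\theta^2)$. Since $\delta_n,\theta\leq\sigma$, \eqref{zeta} shows that $f_n:=\zeta_n-\Lambda x_n+2v_n$ satisfies
$$f_{n+1}=\tfrac12f_n+O(\sigma\theta).$$
This proves \eqref{e1}, provided that $\|\zeta_{2N}\|\leq8\theta$ and $f_{2N}=O(\sigma\theta)$. For $j\geq1$ both vectors vanish. In $H_0$ we have $h_n=0$ and $\delta_n\leq\sigma$ for $n\geq N$. So the two recursions, applied on $[N,3N/2]$ and then on $[3N/2,2N]$, give the required bounds; note that $2^{-N/2}=O(\theta_0^2)$.

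Substituting \eqref{e1} in \eqref{d1} gives \eqref{e2}. Then \eqref{d2} becomes
$$x_{n+1}=x_n-\lambda_n\Lambda x_n+\tfrac12\Lambda^2x_n+\Lambda(p_n+v_n)-\eta_jx_n+O(\sigma\theta^2).$$
Since $p_n=\rho_nx_n+w_n$ in the block, Taylor's formula gives \eqref{e3}.

Now pass to the rotating coordinates $\tilde x_{j,n}:=e^{\tau_{j,n}\Lambda}x_{j,n}$. By \eqref{e3}, a step of the $j$-th transfer acts on $(\tilde x_j,\tilde x_{j+1})$ as the rotation through $\varphi_{n+1}-\varphi_n$ from $\xi_j$ towards $\xi_{j+1}$. By \eqref{e3} and \eqref{d4}, a step of the excursion acts on $(\tilde x_J,z)$ as the rotation through $\varphi_{n+1}-\varphi_n$ from $\xi_J$ towards the $z$-axis. All other steps before the descent act as the identity. These statements hold up to an error per step of $O(\sigma_j\theta_j^2+\eta_j)$ in $H_j$, and $O(\Theta^4)$ in $z$ during the excursion. Rotations are isometries, so the errors simply add up.

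For $j<J$, call $H_j$ \emph{retired} once its cut-off has returned to $0$. Between the first time $n\geq2N$ at which it is nonzero and its retirement there are $O((\gamma^2\epsilon\theta_j^2)^{-1})$ steps. The block $H_J$ is nonzero for $O(\Theta^{-8/3})$ steps before the descent. By (i) and \eqref{sumsigma}, the total error up to the descent, with each block counted until its retirement, is
$$O\Big(\frac1N+\frac1{\gamma^2\epsilon}\sum_j\sigma_j+(\Theta^3+\eta)\Theta^{-8/3}\Big)=o(1).$$

In a retired block, \eqref{d1}--\eqref{d3} are Algorithm \ref{Alg} for the linear operator
$$(x,\zeta)\mapsto\big(-\tfrac12\zeta,\ \tfrac12x+(\tfrac34-\sigma_j)\zeta\big)$$
and the sum of $(x,\zeta)\mapsto(\Lambda x,0)$ and the normal cone operator of $\{\zeta=0\}$. The former is monotone and nonexpansive, by the identities in the proof of Lemma \ref{interp} with $p=0$ and $q=-\sigma_j\zeta$. By Lemma \ref{fejer}, the norm of $(x_{j,n},\zeta_{j,n})$ does not increase. It therefore remains $o(1)$.

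From the start of the descent onwards, $\tilde x_{J,n+1}=(1-\eta)\tilde x_{J,n}+O(\Theta^3)$. This adds at most $O(\Theta^3/\eta)=o(1)$ to the error, uniformly in time.

Finally, $|z_n|$ does not increase outside the excursions. Each excursion ends with $\varphi_n=0$, and so changes $z$ by at most $\epsilon_\ell$ if $\Theta_\ell$ is small. Thus $|z_{n_0}|\leq\sum_\ell\epsilon_\ell<1/10$. This proves (iii) for $x$ and $z$, and \eqref{e2} gives it for $y$.
\end{proof}

Put $\beta_n:=\max_j\rho_{j,n}$, and call $n$ \emph{active} if $\beta_n>0$. For active $n$, call the blocks with $\chi_{j,n}>0$ active, and let $\theta(n)$ be their smallest frequency. We use the following consequences of the construction and of Lemma \ref{track}, with $\theta=\theta(n)$.
\begin{itemize}
\item There are at most three active blocks. Their frequencies lie in $[\theta,4\theta]$, and their numbers $\sigma_j$ are comparable. They contain $p_n$ and $v_n$.
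\item One of them, the \emph{leading} block, has $a_{j,n}\geq1/2$ and $\rho_{j,n}\geq\beta_n/2$. In it, $\|\Lambda x_n\|\geq c\theta$ and $\|\zeta_n\|\geq c\theta$.
\item We have $\beta_n\leq4\gamma\theta$. If one of $w_n,v_n,t_n$ is nonzero, then $\beta_n\geq\gamma\theta$. Hence $\|w_n\|\leq C\gamma\beta_n$ and $\|p_n\|\leq C\beta_n$.
\end{itemize}
Moreover, since $\Lambda$ and the generator of a plane rotation are skew-adjoint,
\begin{equation}\label{orth}
\ip{w_n}{\Lambda x_n}=\ip{p_n}{\Lambda x_n}=0.
\end{equation}

\begin{lem}\label{geom}
There is an absolute constant $\tau_*\in(0,1)$ with the following property. Let $n$ be active, $\theta=\theta(n)$ and $d=|n-k|$.
\begin{itemize}
\item[(i)] For all $k\geq1$, $\ \ip{p_n}{x_n-x_k}\geq c\beta_n\min\{1,\theta d\}^2$.
\item[(ii)] If $k=0$ or $\theta d>\tau_*$, then $\ip{p_n}{x_n-y_k}\geq c\beta_n$.
\end{itemize}
\end{lem}

\begin{proof}
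First let $0<\theta d\leq\tau_*$. Because of the rest stage, $k\geq2N$. In each active block, \eqref{e3} gives
$$x_n-x_k=\nu\Lambda x_n+O(\theta^2d^2),\qquad\big|\|x_n\|^2-\|x_k\|^2\big|\leq C\gamma^2\theta^2d.$$
Here $\nu=\pm\sum\lambda_i$, summed over the steps between $n$ and $k$. This number is the same for all blocks, and $|\nu|\geq d/2$. For small $\tau_*$, the leading block therefore has $\|\Delta x\|\geq c\theta d$. Using $2\ip{x_n}{\Delta x}=\|\Delta x\|^2+\|x_n\|^2-\|x_k\|^2$ in each active block, we obtain
$$\ip{p_n-w_n}{\Delta x}\geq(c-C\gamma^2)\beta_n\theta^2d^2.$$
By \eqref{orth}, $|\ip{w_n}{\Delta x}|\leq C\gamma\beta_n\theta^2d^2$. This proves (i) in the present case, and fixes $\tau_*$.

Now let $k\geq1$ and $\theta d>\tau_*$. By Lemma \ref{track}, we may assume that $x_{j,k}$ and $y_{j,k}$ are within $\gamma$ of $a_{j,k}u_{j,k}$ for all $k$. Up to $O(\gamma)$, both $\ip{x_{j,n}}{x_n-x_k}$ and $\ip{x_{j,n}}{x_n-y_k}$ then equal
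\begin{equation}\label{corr}
a_{j,n}^2-a_{j,n}a_{j,k}\Gamma\big(\theta_j(\tau_{j,n}-\tau_{j,k})\big).
\end{equation}
If $d\leq\theta^{-3/2}$, then $k\geq2N$, $a_{j,k}=a_{j,n}+O(\theta^2d)$ and $|\tau_{j,n}-\tau_{j,k}|\geq d/2$. If $d>\theta^{-3/2}$, then either $a_{j,k}=0$ or $|\tau_{j,n}-\tau_{j,k}|\geq\theta^{-3/2}/2$; for $j=0$ and $k<2N$ this uses the rest stage. In both cases \eqref{Gamma} shows that \eqref{corr} is at least $ca_{j,n}^2-o(1)$. For $k=0$ the same bound holds with $a_{j,0}=0$. Multiply by $\rho_{j,n}$, sum over the active blocks, and use $\|w_n\|\leq C\gamma\beta_n$. The leading block dominates the errors, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{div}]
We verify the three conditions of Lemma \ref{interp}.

\medskip
\emph{Condition (C2).} The quantity to be estimated is
$$\ip{p_n}{x_n+\tfrac12\zeta_n-p_n-y_k}+R_n,\qquad R_n:=-\ip{q_n}{\zeta_n+4q_n}-t_n(z_n+4t_n).$$
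Since $0\leq\Sigma\leq1/16$,
\begin{equation}\label{R}
R_n\geq\tfrac12\ip{\Sigma\zeta_n}{\zeta_n}+\ip{v_n}{\zeta_n}-t_nz_n-8\|v_n\|^2-4t_n^2.
\end{equation}
If $n$ is not active, then $p_n,v_n,t_n$ vanish and we are done.

Let $n$ be active, let $\theta=\theta(n)$, and let $\sigma$ be the number $\sigma_j$ of the leading block. In the excursion, the definitions of $v_n$ and $t_n$ give the exact balance $\ip{v_n}{\Lambda x_n}=t_nz_n$. Hence \eqref{e1} and \eqref{v} show that the last four terms of \eqref{R} have sum $o(\Theta^3)$. Outside the excursion they vanish. In either case,
$$R_n\geq c\sigma\theta^2.$$
If $k=0$ or $\theta d>\tau_*$, Lemma \ref{geom}(ii) gives
$$\ip{p_n}{x_n+\tfrac12\zeta_n-p_n-y_k}\geq c\beta_n-C\beta_n\theta\geq0.$$
Suppose that $\theta d\leq\tau_*$. The definition of $w$, together with $\|x_{j,i+1}-x_{j,i}\|=O(\theta_j)$, gives
\begin{equation}\label{w}
\|\Delta w\|\leq C\gamma^2\theta^2d.
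\end{equation}
Also $|\Delta\chi_j|\leq C\theta^2d$. So \eqref{e1} and \eqref{e2} give, in the active blocks,
$$x_n+\tfrac12\zeta_n-p_n-y_k=\Delta x+\Lambda x_n+O(\theta^2d+\sigma\theta).$$
By \eqref{orth} and Lemma \ref{geom}(i), the inner product with $p_n$ is at least
$$\beta_n\big(c\theta^2d^2-C\theta^2d-C\sigma\theta\big)\geq-C\beta_n\sigma\theta\geq-C\gamma\sigma\theta^2.$$
For small $\gamma$ this is absorbed by $R_n$.

\medskip
\emph{Condition (C3).} Estimate the terms containing $\Delta q$ as in \eqref{R}, and complete the square in $\Delta\zeta$. This bounds the quantity in (C3) from below by
\begin{equation}\label{XX}
\ip{\Delta p}{\Delta x}-2\|\Sigma^{-1/2}\Delta p\|^2-2\|\Sigma^{-1/2}\Delta v\|^2-|\Delta t|\big(|\Delta z|+4|\Delta t|\big).
\end{equation}
With $d=|n-k|$, put
$$G:=\beta_n\min\{1,\theta(n)d\}^2+\beta_k\min\{1,\theta(k)d\}^2,$$
where an inactive index contributes zero. By Lemma \ref{geom}(i), $\ip{\Delta p}{\Delta x}\geq cG$. We show that the other terms of \eqref{XX} have total size at most $C\gamma G$. Recall that $\sigma_j\geq\theta_j$.

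Suppose first that each active index $i\in\{n,k\}$ has $\theta(i)d>\tau_*$. Then $G\geq c(\beta_n+\beta_k)$. For such an $i$, \eqref{v} and the bound $\|p_i\|\leq C\beta_i$ give
$$\|\Sigma^{-1/2}p_i\|^2+\|\Sigma^{-1/2}v_i\|^2+|t_i|\leq C\gamma\beta_i.$$
Since $z$ and $t$ are bounded, this suffices.

Otherwise we may assume that $n$ is active and $\theta d\leq\tau_*$, where $\theta=\theta(n)$. Then $k$ lies in the same stage as $n$ or in an adjacent one. All frequencies involved are comparable to $\theta$, and $G\geq c(\beta_n+\beta_k)\theta^2d^2$. In each block involved,
$$\|\rho_nx_n-\rho_kx_k\|\leq C\rho_n\theta d+C\gamma\theta^3(\chi_n+\chi_k)d.$$
The square of this, divided by $\theta$, is at most $C\gamma G$. If $w$ is nonzero at $n$ or $k$, then $G\geq c\gamma\theta^3d^2$, and \eqref{w} gives $\|\Sigma^{-1/2}\Delta w\|^2\leq C\gamma G$. If $v$ or $t$ is nonzero at $n$ or $k$, then $G\geq c\gamma\Theta^3d^2$, while the last two terms of \eqref{XX} are $o(\Theta^3d^2)$ by \eqref{v}. Thus (C3) holds for small $\gamma$.

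\medskip
\emph{Condition (C1).} By \eqref{h}, it suffices to prove for each round that
\begin{equation}\label{B}
s_n\ip{\xi'}{y_n-y_k}+s_k\ip{\xi'}{y_k-y_n}\leq\eta\|y_{J,n}-y_{J,k}\|^2,
\end{equation}
where $s_0:=0$. We may assume that $n\neq k$ and that $n_0\leq n<n_1$ belongs to the descent, so that $a_{J,n}>\epsilon$. By \eqref{N} and the length of the descent, $N_{\ell+1}\geq1/\eta$. So the smallest frequency of the next round is at most $\eta$.

Let $k\geq1$ and $d\leq\Theta^{-3/2}$. Then $k\leq N_{\ell+1}$. By \eqref{s} and Lemma \ref{track}(i) for the next round, the left side of \eqref{B} is at most $C\eta^2d/\epsilon^2$. We claim that
$$\|y_{J,n}-y_{J,k}\|\geq c(\epsilon)\min\{1,\Theta d\}$$
for some $c(\epsilon)>0$. If $\Theta d\leq c'\epsilon$, with $c'$ a small absolute constant, then \eqref{e2} and \eqref{e3} bound the left side from below by $c\epsilon\Theta d-C\Theta^2d^2$, and the claim follows. If $\Theta d>c'\epsilon$, it follows from Lemma \ref{track}(iii), \eqref{Gamma} and $a_{J,k}=a_{J,n}+o(1)$. Finally,
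$$\frac{\eta d}{\min\{1,\Theta d\}^2}\leq\eta\Theta^{-2}=o(1),$$
so \eqref{B} holds in this case.

Now let $k=0$ or $d>\Theta^{-3/2}$. By Lemma \ref{track} and \eqref{Gamma},
\begin{equation}\label{B2}
\|y_{J,n}-y_{J,k}\|^2=a_{J,n}^2+a_{J,k}^2+o(1).
\end{equation}
Apply Lemma \ref{track} and the lower bound in \eqref{Gamma} to the block $H_0$ of the next round. If $\Theta_\ell$ and $\Theta_{\ell+1}$ are small, they give $\ip{\xi'}{y_n}\leq b_n+\epsilon$, and $\ip{\xi'}{y_k}\geq-4\epsilon$ for every $k$. By \eqref{s},
$$s_n\ip{\xi'}{y_n-y_k}\leq s_n(b_n+5\epsilon)\leq\eta a_{J,n}^2(1-\epsilon/2).$$
The same bound holds with $n$ and $k$ exchanged if $k$ belongs to the descent, and otherwise $s_k=0$. The margin $\epsilon a_{J,n}^2/2\geq\epsilon^3/2$ exceeds the error in \eqref{B2}. This proves \eqref{B}.

\medskip
Lemma \ref{interp} now provides $A$ and $B$. By Lemma \ref{track}(iii), $|z_n|\leq1/10$ at the start of every excursion. At its midpoint,
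$$z_n\geq(0.9-0.1)/\sqrt2-o(1)\geq1/2.$$
The theorem follows with $e=(0,0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that \eqref{crit} holds. Then $\lambda_n<1$ for large $n$, and we may discard finitely many steps. If $\lim\lambda_n>0$, apply Theorem \ref{logthm} with $\alpha_n=\lambda_n$. If $\lim\lambda_n=0$, apply Theorem \ref{small}.

Conversely, let the monotone sequence $\{\lambda_n\}$ be admissible. The factors in \eqref{rot} never vanish, and they are at least $1$ when $\lambda_n\geq1$. So that example excludes both $\sum\lambda_n^2<\infty$ and the possibility that $\lambda_n\geq1$ for all large $n$. By monotonicity, $\lambda_n<1$ for all large $n$. If $\liminf(1-\lambda_n)\log n=0$, then $\lambda_n$ increases to $1$, and Theorem \ref{div} contradicts admissibility. Hence \eqref{crit} holds.
\end{proof}

\begin{rem}
In Theorem \ref{div} the oscillation takes place in a coordinate in which $Y_n$ vanishes. The theorem therefore concerns the sequence produced by Step 2, as do the convergence theorems of \cite{Shehu,Tseng}. We make no claim about divergence of the sequence produced by Step 1.
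\end{rem}

\section{Application}
We first apply our results to two explicit step-size rules.

\begin{thm}\label{app1}
Let $E$ be a real Hilbert space of dimension at least two.
\begin{itemize}
\item[(i)] The step-sizes \eqref{example} are admissible if and only if $\dim E<\infty$.
\item[(ii)] Let $s>0$ and $\lambda_nL=1-(\log(n+2))^{-s}$. These step-sizes are admissible for every $s$ if $\dim E<\infty$. If $\dim E=\infty$, they are admissible if and only if $s\leq1$.
\end{itemize}
\end{thm}

\begin{proof}
Both sequences are increasing, and for \eqref{example} we have $1-\lambda_nL=(1-aL)/(n+1)$. Apply Theorems \ref{main} and \ref{finite}.
\end{proof}

\begin{rem}
Part (i) does not contradict the theorems of \cite{Shehu}, since \eqref{example} does not satisfy their hypothesis $\lambda_n\leq b<1/L$. It shows that this hypothesis cannot be relaxed so as to include \eqref{example}, even in Hilbert spaces.
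\end{rem}

Next we consider the hybrid proximal extragradient method of Solodov and Svaiter \cite{SS}, in the form \eqref{hpe} without enlargements. Here $M$ is any maximal monotone operator, and $\alpha_n$ is the relative error allowed in the $n$-th proximal step. The usual hypothesis is $\sup\alpha_n<1$.

\begin{thm}\label{app2}
Let $E$ be an infinite-dimensional real Hilbert space, and let $\{\alpha_n\}\subset(0,1)$ be nondecreasing. The following are equivalent.
\begin{itemize}
\item[(i)] Whenever $M$ is maximal monotone with a zero and $\{\lambda_n\}$ lies between two positive constants, every sequence $\{x_n\}$ satisfying \eqref{hpe} converges weakly.
\item[(ii)] $\liminf(1-\alpha_n)\log n>0$.
\end{itemize}
\end{thm}

\begin{proof}
If (ii) holds, rescale $M$ so that $\lambda_n\leq1$ and apply Theorem \ref{logthm}. If (ii) fails, apply Theorem \ref{div} with $\lambda_n=\alpha_n$. The resulting orbit satisfies \eqref{hpe} with $M=A+B$ and does not converge weakly.
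\end{proof}

\section{Conclusion}
We have characterized the monotone step-size sequences for which Tseng's algorithm converges weakly to a solution of every solvable problem in an infinite-dimensional Hilbert space. Near $0$, the condition is the one that Br\'ezis and Lions found for the proximal point algorithm. Near $1/L$, the gap $1-\lambda_nL$ must be at least of order $1/\log n$, whereas a nonsummable gap suffices in finite dimension. The following questions remain open.
\begin{itemize}
\item Theorems \ref{logthm} and \ref{small} do not require monotone step-sizes, but our characterization does. Is there an explicit criterion for arbitrary sequences?
\item The operator $A$ in Theorem \ref{div} is not a gradient. What is the exact condition for the composite convex minimization problem considered in \cite{Shehu}?
\item The proof of Theorem \ref{logthm} uses the inner product. Does a logarithmic condition suffice in the Banach spaces of \cite{Shehu}?
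\end{itemize}

\end{document}
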